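\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\1}{\mathbf 1}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cW}{\mathcal W}
\newcommand{\cZ}{\mathcal Z}

\title{Independent Audits Suffice: An Oracle-Free Efficiency Bound for Arbitrary Adaptive Querying of LLM and Human Annotations}
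\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An analyst who must certify a population mean can inspect a pool of $n$ instances and buy LLM judgments and human labels in any adaptive order. Efficiency bounds for such problems assume, in effect, that the conditional law of the annotations can be learned. For text, this may fail at every practical sample size.
We prove an efficiency bound that needs no such assumption.
Every distribution-free confidence bound, under any query strategy, is matched by a rule that audits instances independently and averages unbiased scores. The rule is learned from $O(n)$ examples, and the match holds with the exact Gaussian constant, up to any prescribed error, for all distributions at once.
The constants do not depend on the feature space or on a model.
As a result, for every class of distributions, the best attainable precision is given by a learning curve, outside a bounded number of dyadic ranges of $n$.
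The main step is a Gaussian comparison theorem for adaptively queried annotations that are individually unpredictable but may be far from independent.
We also show that exceptional ranges exist. At budget $\rho$ per instance, a procedure that links instances can beat, by an arbitrarily large factor, every independent rule learned from a small multiple of $n/\rho$ examples.
\end{abstract}

\section{Introduction}

Large language models (LLMs) can annotate a corpus cheaply, and a limited number of human audits can correct their errors. Most methods for doing so have the same form. They learn a predictor of the human label and an audit probability, audit each instance by a coin flip, and aggregate augmented inverse-probability-weighted (AIPW) scores. The AAELI method of \citet{gao} is an anytime-valid example. Its authors prove that it attains the variance
\begin{equation}
V_{\mathrm{oracle}}=\Var\{\E[Y\mid Z]\}+\min_{\pi}\E\left[\frac{\Var(Y\mid Z)}{\pi(Z)}\right]
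\label{eq:oracle}
\end{equation}
when its nuisance estimates are consistent. Here $Y$ is the human label, $Z$ is the information available before auditing, and $\pi$ ranges over the feasible audit rules. They also prove that no audit rule and no $e$-value accumulates local evidence faster than \eqref{eq:oracle} permits.

These results leave open how many audits are needed when $Z$ contains the text itself. The text nearly determines a careful human label, so $V_{\mathrm{oracle}}$ is close to $\Var(Y)$, the variance under complete annotation. No feasible training set may bring a predictor near this benchmark. Removing the text from $Z$ gives an attainable benchmark, but one that no longer constrains methods that read the text. Such methods have many options. They can cluster the pool, draw a balanced sample, propagate labels between instances, or use one answer to decide which judge to query about another instance. It is natural to ask whether any of this can save audits that a learned predictor and independent sampling cannot.

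In this article, we show that the whole advantage of such strategies amounts to a constant factor in the size of the training sample. We allow several priced annotations per instance. The result therefore also covers the joint allocation of LLM queries and human audits, which \citet{gao} pose as a direction for future work.

\subsection{Related Works}

Prediction-powered inference \citep{ppi} and active inference \citep{asi} use AIPW scores \citep{rrz}; \citet{vdl} review this connection, and \citet{cost} optimize the use of a cheap and an expensive rater. Efficiency bounds that allow adaptive designs are given by \citet{armstrong}, \citet{lisl} and \citet[Propositions~4.1 and~4.2]{gao}. All of these bounds involve the true conditional law of the outcome.

\citet{ritov} showed that oracle bounds cannot be attained uniformly without assumptions on that law. The closest quantitative work is that of \citet{mou}. For a fixed sampling rule, they prove finite-sample lower bounds on mean squared error that include the cost of estimating the outcome regression. Their bounds use shattering conditions and hold up to constant factors. They list sharp constants and adaptively collected data as open directions. We obtain both for arbitrary classes, under a different criterion: the precision of a bound that is valid for every distribution. Structure-agnostic lower bounds \citep{bkw} take the worst case over a ball around a pilot estimate. In our result, the competing procedure may exploit any structure at all.

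Several ideas in the proof have precedents. Replacing a distribution by a simple one that given tests cannot distinguish from it is the principle of multicalibration \citep{multical}. \citet{mpv} apply it to tests of bounded circuit size on product distributions. Our choice of training size is a pinning argument \citep{montanari}. Our main lemma hides the sample in a larger one, as in \citet{sz}. It then treats the queries as a communication protocol, in the spirit of the lower bounds of \citet{cr} and \citet{hadar} for estimating inner products.

\subsection{Contributions}

Our main result is a complete class theorem for adaptive auditing (Theorem~\ref{thm:main}). For every valid procedure on $n$ instances, a learner using $Cn$ annotated examples produces an independent, instance-by-instance rule that is as precise, up to a prescribed error, under every distribution. The rule needs only a bounded number of strata. Conversely, any such rule learned from $n/C$ examples yields an exactly valid procedure with the corresponding precision. For every class of distributions, this determines the optimal precision, including its constant, at all but boundedly many scales (Corollary~\ref{cor:curve}).

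The proof rests on a comparison theorem (Theorem~\ref{thm:compare}). Suppose that the annotations of one instance cannot be predicted better by revealing $Kn$ other instances, for large $K$. Then arbitrary adaptive querying of $n$ instances is locally no more informative than the best independent design. The joint law of the annotations need not be close to a product law.

Finally, the exceptional scales cannot be removed, and $C$ must grow at least as $1/\rho$ when the budget $\rho$ decreases (Theorem~\ref{thm:sharp}). The proof constructs a valid procedure that saves almost all audits although the labels are not learnable.

\subsection{Organization}

Section~\ref{sec:setup} defines the query model. Section~\ref{sec:method} describes independent rules and the confidence bounds built from them. Section~\ref{sec:theory} states the theorems, and Section~\ref{sec:conclusion} discusses their limits. The appendix contains all proofs.

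\section{Problem Formulation}
\label{sec:setup}

The instances $X_t=(Z_t,W_t)$, $t=1,\ldots,n$, are i.i.d.\ from an unknown law $P$ on $\cZ\times\cW^d$. The set $\cZ$ is countable, for example the set of all finite strings, and $Z_t$ contains everything that is free to observe. The vector $W_t=(W_t^1,\ldots,W_t^d)$ contains the priced annotations, such as LLM verdicts and human ratings. They take values in a finite set $\cW$, and we write $D=|\cW|^d$. Reading entry $j$ costs $c_j\ge0$, where $\sum_jc_j=1$. For $a\subseteq[d]$, let $w^a=(w^j)_{j\in a}$ and $c(a)=\sum_{j\in a}c_j$. For a known function $g:\cW^d\to[0,1]$, the target is
\[
\mu(P)=\E_P[Y],\qquad Y=g(W).
\]
We write $Ph$ for the mean of a function $h$ under $P$.

A \emph{procedure of size $n$} observes $Z_1,\ldots,Z_n$ and an independent random seed. It then reads entries $W_t^j$ one at a time. Each choice may depend on everything seen so far, and instances may be revisited. The total cost must not exceed $\rho n$, where $\rho\in(0,1]$. The procedure stops when it chooses and reports $L\in[0,1]$. For a fixed $\alpha\in(0,1/2)$, it is \emph{valid} if
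\begin{equation}
\Pp_P\{L>\mu(P)\}\le\alpha\qquad\text{for every }P.
\label{eq:valid}
\end{equation}
Upper bounds are treated by replacing $g$ with $1-g$. The auditing problem of \citet{gao}, with finitely many label values, has $d=1$ and processes the instances in order. The lower endpoint of any confidence sequence, stopped within the budget, satisfies \eqref{eq:valid}. The model also includes designs that use the whole pool, such as balanced sampling \citep{cube}.

Let $\ell$ be a nondecreasing, $1$-Lipschitz function on $[0,\infty)$ with $\ell(0)=0$. We measure precision by
\[
r_P(L)=\E_P\,\ell\bigl(\sqrt n\,\{\mu(P)-L\}_+\bigr).
\]
The choice $\ell(x)=x$ gives the expected half-width. A ramp function gives a smoothed, rescaled probability of missing a target precision. Let $G$ be standard normal and $z_\alpha=\Phi^{-1}(1-\alpha)$. The risk of the usual Gaussian bound with variance $v/n$ is
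\[
\Psi(v)=\E\,\ell\bigl(\sqrt v\,(z_\alpha+G)_+\bigr).
\]
This function is nondecreasing, and $|\Psi(v)-\Psi(v')|\le\zeta_\alpha|\sqrt v-\sqrt{v'}|$ with $\zeta_\alpha=\E(z_\alpha+G)_+$.

\section{Methodology}
\label{sec:method}

We first define rules that treat instances independently. We then recall the efficient rule for finitely many strata and describe how a learned rule gives a confidence bound.

\subsection{Itemwise Rules}

A \emph{tree} $T$ is a deterministic adaptive strategy for reading distinct entries of a single vector $w\in\cW^d$. Let $T(w)\subseteq[d]$ be the set that it reads, and let $T_*$ be a fixed tree that reads everything. An \emph{itemwise rule} $R=(\lambda,\psi)$ consists of a \emph{design} $\lambda(T\mid z)$, which is a distribution over trees for each $z$, and real \emph{scores} $\psi_T(z,w)$. Each score depends on $w$ only through the answers seen by $T$, and
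\[
\sum_T\lambda(T\mid z)\,\psi_T(z,w)=g(w)\qquad\text{for all }(z,w).
\]
To apply the rule to an instance $X$, draw $T\sim\lambda(\cdot\mid Z)$ and record $\psi_T(X)$. The score is unbiased under every $P$. Its cost and effective variance are
\[
\kappa_P(\lambda)=\E_P\,c(T(W)),\qquad
V(P,R)=\Var_P\{\psi_T(X)\}\,\max\{1,\kappa_P(\lambda)/\rho\}.
\]
The last factor accounts for the instances that must be skipped if the rule is too expensive.

For $d=1$ and nonconstant $g$, the itemwise rules are exactly the AIPW rules. They audit with probability $\pi(Z)$ and record $f(Z)+\1\{\text{audited}\}\{Y-f(Z)\}/\pi(Z)$. When $P\pi\le\rho$,
\[
V(P,R)=\Var_P(Y)+\E_P\left[\{Y-f(Z)\}^2\,\frac{1-\pi(Z)}{\pi(Z)}\right].
\]

A \emph{learner with $k$ examples} is a possibly randomized map from $k$ completely annotated i.i.d.\ instances to an itemwise rule $\widehat R$.

\subsection{Efficient Rules on Strata}

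Suppose that $z$ is replaced by a stratum $\sigma(z)\in[m]$. Let $Q$ be a strictly positive law on $[m]\times\cW^d$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(Q)$. Write $Q_ah$ for the conditional mean of $h$ given the stratum and $W^a$. Write $Q_Th$ for its conditional mean given the stratum and the answers seen by $T$, so that $Q_Th=Q_ah$ on $\{T(w)=a\}$. A design on the strata has the information operator
\[
\cI_\lambda h=\sum_T\lambda(T\mid\cdot)\,Q_Th .
\]
The next statement combines the efficient score of \citet{rrz} with the first-order condition of optimal design \citep{kw}. We need bounds that are uniform in $m$ and $Q$.

\begin{proposition}
\label{prop:design}
Let $0<\theta<\rho$. Among designs with $\lambda(T_*\mid\cdot)\ge\theta$ and $\kappa_Q(\lambda)\le\rho+\theta$, let $\lambda^*$ minimize $\langle g-Qg,\cI_\lambda^{-1}(g-Qg)\rangle$, and let $v$ be the minimum. Put $s=\cI_{\lambda^*}^{-1}(g-Qg)$ and $\psi_T=Qg+Q_Ts$. Then $(\lambda^*,\psi)$ is an itemwise rule, and:
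\begin{enumerate}
\item[(a)] $Qs=0$ and $\|s\|_\infty\le D\theta^{-D}$;
\item[(b)] $\Var_Q(\psi_T)=Q(gs)=v\le\min\{Qs^2,1/(4\rho)\}$;
\item[(c)] $\langle s,\cI_\lambda s\rangle\le v$ for every design on the strata with $\kappa_Q(\lambda)\le\rho$.
\end{enumerate}
\end{proposition}

\subsection{Confidence Bounds from a Learned Rule}

A learned rule may have very large scores, so we first stabilize it. For $\theta>0$, put $I=\lceil14/\theta^2\rceil$ and
\begin{equation}
\bar\psi_T=\frac1I\sum_{i=1}^I\clip_{[-2^i,2^i]}(\psi_T),\qquad
h=\sum_T\lambda(T\mid\cdot)\,\bar\psi_T .
\label{eq:stabilize}
\end{equation}
With probability $1-\theta$, the \emph{stabilized rule} draws $T$ from $\lambda$ and records $\bar\psi_T$. Otherwise it reads everything and records $h+(g-h)/\theta$. If $T_*$ receives two scores in this way, we use their conditional average. The resulting rule is itemwise, and its scores are bounded by a constant depending only on $\theta$.

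Algorithm~\ref{alg:bound} applies this rule to fresh instances. The slack in its last line makes a Gaussian bound exactly valid. That exact validity is compatible with Gaussian efficiency for bounded means is due to \citet{rw}.

\begin{algorithm}[h]
\caption{Confidence bound from a learned itemwise rule}
\label{alg:bound}
\begin{algorithmic}[1]
\Require $\theta\in(0,\rho/8)$ and a learner with at most $\lfloor\theta n\rfloor$ examples.
\State Annotate $\lfloor\theta n\rfloor$ instances completely, run the learner, and stabilize its rule.
\State Annotate $\lfloor\theta n\rfloor$ further instances completely. Let $\widehat P$ be their empirical law.
\State Compare the stabilized rule with the rule that reads everything and records $Y$. Keep the one with smaller $V(\widehat P,\cdot)$, and let $\widehat\kappa$ be its cost under $\widehat P$.
\State Apply it to the next $n'=\lfloor(1-4\theta/\rho)n/\max\{1,\widehat\kappa/\rho\}\rfloor$ instances. If a query would exceed the budget, stop and return $L=0$.
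\State With $\widehat\mu$ and $\widehat\varsigma$ the mean and standard deviation of the $n'$ scores, return
$L=\clip_{[0,1]}\{\widehat\mu-(z_\alpha\widehat\varsigma+\theta)/\sqrt{n'}\}$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Justification}
\label{sec:theory}

We first bound the information obtained by arbitrary adaptive queries. We then deduce that learned itemwise rules form a complete class, and show that the change in sample size is necessary.

\subsection{Gaussian Comparison for Adaptive Queries}

In this subsection, $P$ is drawn from a prior $\nu$, and the instances are i.i.d.\ given $P$. We consider a sequence of problems with $n\to\infty$. Only $d$, $\cW$ and $\rho$ are fixed. The set $\cZ$, the costs, the prior, the stratification $\sigma:\cZ\to[m]$, the strictly positive law $Q$, and a function $s$ on $[m]\times\cW^d$ may all vary with $n$. Let $P^\sigma$ be the law of $(\sigma(Z),W)$ under $P$. Functions on $[m]\times\cW^d$ are evaluated at instances through $\sigma$. Conditional laws refer to the mixture over $P$.

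\begin{condition}
\label{cond:stable}
\begin{enumerate}
\item[(a)] For some integers $K=K_n\to\infty$,
\[
\varepsilon_n:=\E\bigl\|\Law(W_1\mid Z_1,X_2,\ldots,X_{Kn})-Q(\cdot\mid\sigma(Z_1))\bigr\|_1\to0 .
\]
\item[(b)] $\sqrt n\,\E\|P^\sigma-Q\|_1\to0$.
\item[(c)] $Qs=0$, $Qs^2\to\varsigma^2$, and $\|s\|_\infty\le b$ for a fixed $b$. There are numbers $v_n\to v$ such that $\langle s,\cI_\lambda s\rangle\le v_n\le Qs^2$ for every design on the strata with $\kappa_Q(\lambda)\le\rho$.
\end{enumerate}
\end{condition}

For fixed $u\ge0$ and large $n$, define $P_u$ by
\begin{equation}
\frac{dP_u}{dP}=1-\frac{u}{\sqrt n}(s-Ps).
\label{eq:tilt}
\end{equation}
Let $\E_u$ denote expectation when $P\sim\nu$ and the pool is drawn from $P_u$.

\begin{theorem}
\label{thm:compare}
Suppose that Condition~\ref{cond:stable} holds. Let $\phi\in\{0,1\}$ be the output of any sequence of procedures of size $n$. If $\E_0\phi\to p_0$ and $\E_u\phi\to p_u$, then
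\[
p_u\ge\Phi\bigl(\Phi^{-1}(p_0)-u\sqrt v\bigr).
\]
\end{theorem}

This is the Neyman--Pearson bound for a Gaussian shift with information $v$. No rate is imposed on $\varepsilon_n$ or $K_n$, and this freedom is what gives a linear training size below.

A simpler argument would condition on enough examples to make all $n$ annotations nearly independent. That can require order $n^2$ examples. If the instances fall into $M$ equally likely clusters, each with one random label, then $o(M)$ examples reveal almost no labels, while the pool contains repeated clusters whenever $M=o(n^2)$.

Without independence, small conditional biases can add up to far more than $\sqrt n$, and an adaptive procedure can select on them. We handle this by hiding each instance among $K-1$ decoys. The pattern of queries carries $O(n)$ bits, whereas identifying the real instances takes $n\log_2K$ bits. The selected bias is therefore shared with the decoys. Revealing a small fraction of all candidates determines it, and the rest of the unread score is conditionally Gaussian.

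\subsection{Completeness of Learned Itemwise Rules}

\begin{theorem}
\label{thm:main}
For every $\eta>0$ there is an integer $C$, depending only on $d$, $|\cW|$, $\rho$, $\alpha$ and $\eta$, such that the following holds for all $n\ge C$.
\begin{enumerate}
\item[(a)] For every valid procedure of size $n$, there is a learner with $Cn$ examples such that
\[
\E_P\Psi\{V(P,\widehat R)\}\le r_P(L)+\eta\qquad\text{for every }P.
\]
The rule $\widehat R$ depends on $z$ only through a learned partition into at most $C$ strata.
\item[(b)] For every learner with at most $n/C$ examples, Algorithm~\ref{alg:bound}, with a suitable $\theta$, is a valid procedure of size $n$ such that
\[
r_P(L)\le\E_P\Psi\{V(P,\widehat R)\}+\eta\qquad\text{for every }P.
\]
\end{enumerate}
\end{theorem}

The learner in part (a) depends on the procedure and on $\ell$, but not on $P$. Thus any knowledge built into the procedure, such as a pretrained model or a metric on texts, can be transferred to a learner. For $d=1$, the learner outputs a predictor and a Bernoulli audit probability.

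For a nonempty class $\mathcal P$ of laws, define the optimal risk and the \emph{learning curve} by
\[
r(n)=\inf_{L}\sup_{P\in\mathcal P}r_P(L),\qquad
w(k)=\inf_{\widehat R}\sup_{P\in\mathcal P}\E_P\Psi\{V(P,\widehat R)\}.
\]
The first infimum is over valid procedures of size $n$, and the second is over learners with $k$ examples. Validity is still required outside $\mathcal P$.

\begin{corollary}
\label{cor:curve}
For every class $\mathcal P$ and all $n\ge C$,
\[
w(Cn)-\eta\le r(n)\le w(\lfloor n/C\rfloor)+\eta .
\]
There is also a constant $C'$, depending on the same parameters as $C$, with the following property. For all $n$ outside at most $C'$ intervals of the form $[2^j,2^{j+1})$, we have $|r(n)-w(n)|\le2\eta$, and the two bounds above differ by at most $3\eta$.
\end{corollary}

The oracle bound describes sample sizes beyond a threshold that depends on the distribution and can be arbitrarily large. Corollary~\ref{cor:curve} also describes the sample sizes below that threshold, and $C'$ does not depend on $\mathcal P$ or $\cZ$. Since $V(P,R)$ involves the errors of the predictor actually learned, the relevant uncertainty for allocating audits includes what the learner does not yet know.

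\begin{remark}
The lower bound applies to confidence sequences under every stopping rule that respects the budget. In the other direction, reporting $0$ until Algorithm~\ref{alg:bound} ends, and $L$ afterwards, gives a lower confidence sequence. Its maximum with any level-$\alpha'$ confidence sequence for the same scores can be monitored throughout and has error probability at most $\alpha+\alpha'$.
\end{remark}

\subsection{Exceptional Scales}

One might hope to use $n$ examples in both parts of Theorem~\ref{thm:main}. This is impossible, even for one binary label and procedures that process the instances in order.

\begin{theorem}
\label{thm:sharp}
Let $d=1$, $\cW=\{0,1\}$, $Y=W$ and $\ell(x)=x$. For every $\eta>0$ there is $\epsilon=\epsilon(\alpha,\eta)\in(0,1/4)$ such that, for every $\rho\le\epsilon^2$ and all sufficiently large $n$, some finite set $\cZ$ and class $\mathcal P$ satisfy
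\[
r(n)\le\frac{\eta}{\sqrt\rho},\qquad
w\bigl(\lfloor\epsilon n/\rho\rfloor\bigr)\ge\frac{\zeta_\alpha}{10\sqrt\rho}.
\]
\end{theorem}

In the example, the truth of each claim is recorded in a reference document, and few claims meet their reference in the stream. These matches are too rare to improve prediction appreciably, but they greatly outnumber the audits. Collision counts certify that the matched claims are representative, and the audits certify that the references are correct.

\section{Conclusion}
\label{sec:conclusion}

We have shown that the precision of valid inference under arbitrary adaptive querying is governed by a learning curve. Outside boundedly many scales, it is nearly optimal to learn one rule and apply it independently to each instance. This supports the form of AAELI and related methods in settings where their oracle benchmark is out of reach.

The result has limits. The proof gives no useful numerical value for $C$, and Theorem~\ref{thm:sharp} gives only a lower bound on its growth. The learner comes from a minimax argument and need not be computationally efficient. We assume finitely many annotation values and a hard budget. The optimal dependence of $C$ on $\rho$, and the case of a growing number of priced judges, remain open.

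\begin{thebibliography}{99}\small
\bibitem[Angelopoulos et~al.(2023)]{ppi} A. N. Angelopoulos, S. Bates, C. Fannjiang, M. I. Jordan and T. Zrnic. Prediction-powered inference. \emph{Science}, 382, 2023.
\bibitem[Angelopoulos et~al.(2025)]{cost} A. N. Angelopoulos, J. Eisenstein, J. Berant, A. Agarwal and A. Fisch. Cost-optimal active AI model evaluation. arXiv:2506.07949, 2025.
\bibitem[Armstrong(2022)]{armstrong} T. B. Armstrong. Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726, 2022.
\bibitem[Balakrishnan et~al.(2023)]{bkw} S. Balakrishnan, E. H. Kennedy and L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.
\bibitem[Chakrabarti and Regev(2012)]{cr} A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. \emph{SIAM J. Comput.}, 41, 2012.
\bibitem[Deville and Till\'e(2004)]{cube} J.-C. Deville and Y. Till\'e. Efficient balanced sampling: the cube method. \emph{Biometrika}, 91, 2004.
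\bibitem[Fan(1953)]{fan} K. Fan. Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA}, 39, 1953.
\bibitem[Gao et~al.(2026)]{gao} H. Gao, J. Hu, P. Liu and W. Zhou. Anytime-valid empirical likelihood inference from LLM annotations with adaptive human auditing. arXiv:2611.15197, 2026.
\bibitem[Goldreich and Ron(2000)]{gr} O. Goldreich and D. Ron. On testing expansion in bounded-degree graphs. ECCC TR00-020, 2000.
\bibitem[Hadar et~al.(2019)]{hadar} U. Hadar, J. Liu, Y. Polyanskiy and O. Shayevitz. Communication complexity of estimating correlations. \emph{STOC}, 2019.
\bibitem[H\'ebert-Johnson et~al.(2018)]{multical} \'U. H\'ebert-Johnson, M. P. Kim, O. Reingold and G. N. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. \emph{ICML}, 2018.
\bibitem[Kiefer and Wolfowitz(1960)]{kw} J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. \emph{Canad. J. Math.}, 12, 1960.
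\bibitem[Li and Simchi-Levi(2026)]{lisl} J. Li and D. Simchi-Levi. Semiparametric efficiency in sequential experiments: characterization and design via average propensity. arXiv:2606.31190, 2026.
\bibitem[Marcussen et~al.(2025)]{mpv} C. Marcussen, A. Putterman and S. Vadhan. Characterizing the distinguishability of product distributions through multicalibration. \emph{CCC}, 2025.
\bibitem[Montanari(2008)]{montanari} A. Montanari. Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.}, 19, 2008.
\bibitem[Mou et~al.(2022)]{mou} W. Mou, M. J. Wainwright and P. L. Bartlett. Off-policy estimation of linear functionals: non-asymptotic theory for semi-parametric efficiency. arXiv:2209.13075, 2022.
\bibitem[Robins and Ritov(1997)]{ritov} J. M. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat. Med.}, 16, 1997.
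\bibitem[Robins et~al.(1994)]{rrz} J. M. Robins, A. Rotnitzky and L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.}, 89, 1994.
\bibitem[Robins et~al.(2008)]{hoif} J. Robins, L. Li, E. Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections}, 2, 2008.
\bibitem[Romano and Wolf(2000)]{rw} J. P. Romano and M. Wolf. Finite sample nonparametric inference and large sample efficiency. \emph{Ann. Statist.}, 28, 2000.
\bibitem[Steinke and Zakynthinou(2020)]{sz} T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. \emph{COLT}, 2020.
\bibitem[van der Laan and van der Laan(2026)]{vdl} L. van der Laan and M. van der Laan. Calibeating prediction-powered inference. arXiv:2604.21260, 2026.
\bibitem[Whittle(1988)]{whittle} P. Whittle. Restless bandits: activity allocation in a changing world. \emph{J. Appl. Probab.}, 25A, 1988.
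\bibitem[Zrnic and Cand\`es(2024)]{asi} T. Zrnic and E. J. Cand\`es. Active statistical inference. \emph{ICML}, 2024.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:design}}

Each $Q_T$ is an orthogonal projection that acts within strata, and $Q_{T_*}$ is the identity. For a feasible design, $\cI_\lambda$ is therefore self-adjoint. On each stratum it is a $D\times D$ stochastic matrix with eigenvalues in $[\theta,1]$. The objective is continuous on the compact feasible set. The design that reads everything with probability $\rho$, and nothing otherwise, is feasible and has $\cI_\lambda\succeq\rho\,\mathrm{Id}$. Hence the minimum exists and $v\le1/(4\rho)$.

The identity $Qg+\cI_{\lambda^*}s=g$ shows that the rule is itemwise. Taking means gives $Qs=0$. Each block of $\cI_{\lambda^*}$ has determinant at least $\theta^D$, and its cofactors have absolute value at most one by Hadamard's inequality. This proves (a). Part (b) follows from
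\[
\Var_Q(\psi_T)=\langle s,\cI_{\lambda^*}s\rangle=Q(gs)=v
\]
and $\cI_{\lambda^*}\preceq\mathrm{Id}$.

For (c), let $\lambda'$ use $T_*$ with probability $\theta$ and $\lambda$ otherwise. Then $\lambda'$ is feasible and $\cI_\lambda\preceq\cI_{\lambda'}$. The derivative of the objective at $\lambda^*$ toward $\lambda'$ is $v-\langle s,\cI_{\lambda'}s\rangle$, which must be nonnegative. \qed

\subsection{Proof of Theorem~\ref{thm:compare}}

Unless indicated, expectations refer to $u=0$, with $P$ integrated out. Let $A_t\subseteq[d]$ be the final set of entries read from instance $t$. Define
\[
S=\frac1{\sqrt n}\sum_{t=1}^ns(X_t),\qquad
\Gamma_a=Q_a\{(s-Q_as)^2\},\qquad
\Delta=\frac1n\sum_{t=1}^n\Gamma_{A_t}(X_t).
\]
We repeatedly use \emph{locality}: for a fixed seed, changing entries that have not been read by a given step does not change the run up to that step, including the next decision.

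\begin{lemma}
\label{lem:unread}
Consider at most $Kn$ instances, one of which is $X_i$. Let $F$ be a function of these instances with $|F|\le1$ that does not depend on the entries of $W_i$ outside a set $a$. If $Q_ah=0$, then $|\E[Fh(X_i)]|\le\|h\|_\infty\varepsilon_n$.
\end{lemma}

\begin{proof}
Add instances to reach $Kn$, and condition on $Z_i$ and all other instances. The mean of $Fh$ would be zero if $W_i$ had law $Q(\cdot\mid\sigma(Z_i))$. Using its actual conditional law changes the mean by at most $\|h\|_\infty$ times the $\ell_1$ distance between the two laws. Apply exchangeability and Condition~\ref{cond:stable}(a).
\end{proof}

The next lemma shows that the budget limits how much variance can be removed. It uses a Lagrangian relaxation of the kind introduced by \citet{whittle}.

\begin{lemma}
\label{lem:budget}
$\Delta\ge\varsigma^2-v-o_p(1)$.
\end{lemma}

\begin{proof}
By Condition~\ref{cond:stable}(c) and linear programming duality, there is $\tau\ge0$ such that
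\[
\langle s,\cI_\lambda s\rangle-\tau\{\kappa_Q(\lambda)-\rho\}\le v_n
\]
for all designs on the strata. Define, by downward induction on $|a|$,
\[
J_a=\min\Bigl\{\Gamma_a,\ \min_{j\notin a}\bigl(Q_aJ_{a\cup\{j\}}+\tau c_j\bigr)\Bigr\}.
\]
Then $0\le J_a\le b^2$. This is the dynamic program for minimizing the remaining variance plus $\tau$ times the cost over trees. Hence
\begin{equation}
QJ_\emptyset=\min_\lambda\{Qs^2-\langle s,\cI_\lambda s\rangle+\tau\kappa_Q(\lambda)\}\ge Qs^2-v_n+\tau\rho .
\label{eq:value}
\end{equation}

Suppose that the $k$th query reads entry $j$ of instance $t$, whose previously read set is $a$. Put
\[
e_k=(J_{a\cup\{j\}}-Q_aJ_{a\cup\{j\}})(X_t),
\]
and put $e_k=0$ after the procedure stops. Then $J_{a\cup\{j\}}(X_t)\ge J_a(X_t)-\tau c_j+e_k$. Summing over queries and using the budget gives
\begin{equation}
n\Delta\ge\sum_tJ_{A_t}(X_t)\ge\sum_tJ_\emptyset(X_t)-\tau\rho n+\sum_{k\le dn}e_k .
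\label{eq:telescoping}
\end{equation}

Let $\bar e_k$ be the conditional mean of $e_k$ given everything seen before that query. The martingale $\sum_k(e_k-\bar e_k)$ is $O_p(\sqrt n)$. Let $F_{t,a,j}$ be the sign of $\bar e_k$ at the query described by $(t,a,j)$, or zero if there is no such query. By locality, it does not depend on the entries of $W_t$ outside $a$. Applying Lemma~\ref{lem:unread} given the seed,
\[
\E\sum_k|\bar e_k|=\sum_{t,a,j}\E\bigl[F_{t,a,j}\,(J_{a\cup\{j\}}-Q_aJ_{a\cup\{j\}})(X_t)\bigr]\le n\,d\,2^db^2\varepsilon_n .
\]
Finally, $n^{-1}\sum_tJ_\emptyset(X_t)=QJ_\emptyset+o_p(1)$ by Condition~\ref{cond:stable}(b). Combine \eqref{eq:value} and \eqref{eq:telescoping}.
\end{proof}

\begin{lemma}
\label{lem:gaussian}
On an extension of the probability space, there are a $\sigma$-field $\cG$ and a variable $S_0$ such that $(\phi,\Delta,S_0)$ is $\cG$-measurable, $S-S_0$ is bounded in $L^2$, and, for every real $y$,
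\[
\E\Bigl|\E\bigl[e^{\mathrm iy(S-S_0)}\mid\cG\bigr]-e^{-y^2\Delta/2}\Bigr|\to0 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: decoys.}
Given $P$, draw an i.i.d.\ array $X_{tl}$, with $t\in[n]$ and $l\in[K]$. Independently, draw $B=(B_1,\ldots,B_n)$ uniformly from $[K]^n$. Run the procedure on $X_t=X_{tB_t}$, and write $A=(A_1,\ldots,A_n)$. Let $\cH$ be generated by the seed, $A$, $\phi$, and
\[
(Z_{tl},W_{tl}^{A_t}),\qquad t\in[n],\ l\in[K].
\]
Thus $\cH$ reveals the queried entries for every candidate in a row, without recording which candidate is real.

By locality, the event $\{A=(a_1,\ldots,a_n),\ \phi=e\}$ is determined by the seed, $B$, and the variables $(Z_{tl},W_{tl}^{a_t})$. Once the seed and these variables are fixed, the event restricts only $B$. Since $B$ is independent of the array and the seed, it follows that
\begin{equation}
B\text{ and the array are conditionally independent given }\cH .
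\label{eq:rectangle}
\end{equation}

\emph{Step 2: the real instances remain hidden.}
Let $\beta_{tl}=\Pp(B_t=l\mid\cH,B_1,\ldots,B_{t-1})$, and let $H$ denote entropy in bits. Given the seed and the whole array, $B$ is uniform and $(A,\phi)$ takes at most $2^{dn+1}$ values. The seed, the array and $(A,\phi)$ determine $\cH$. Therefore
\[
\sum_t\E H(\beta_{t\cdot})=H(B\mid\cH)\ge n\log_2K-dn-1 .
\]
Every law $\beta$ on $[K]$ satisfies $H(\beta)\le1+(1-\max_l\beta_l)\log_2K$. Consequently,
\begin{equation}
\frac1n\E\sum_{t,l}\beta_{tl}^2\le\frac1n\E\sum_t\max_l\beta_{tl}\le\gamma:=\frac{d+2}{\log_2K}\to0 .
\label{eq:flat}
\end{equation}
We may assume that $\gamma<1$.

\emph{Step 3: revealing a sparse sample.}
Write $i=(t,l)$ for a cell of the array, and define
\[
r_i=(s-Q_{A_t}s)(X_i),\qquad\delta_i=\1\{B_t=l\}-\beta_i .
\]
Then $|r_i|\le2b$. Let $\xi_i$ be i.i.d.\ Bernoulli$(\sqrt\gamma)$ variables, independent of everything else. Let $\cG$ be generated by $\cH$, $B$, $\xi$, and the instances $X_i$ with $\xi_i=1$. The variables $\phi$, $\Delta$ and
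\[
S_0=\frac1{\sqrt n}\sum_t(Q_{A_t}s)(X_t)+\frac1{\sqrt n}\sum_i\xi_i\Bigl(\frac{\beta_i}{\sqrt\gamma}+\delta_i\Bigr)r_i
\]
are $\cG$-measurable. Moreover,
\begin{equation}
S-S_0=\frac1{\sqrt n}\sum_i\Bigl(1-\frac{\xi_i}{\sqrt\gamma}\Bigr)\beta_ir_i+\frac1{\sqrt n}\sum_i\delta_i(1-\xi_i)r_i .
\label{eq:split}
\end{equation}
Conditioning on everything except $\xi$ and using \eqref{eq:flat}, the first term has second moment at most $4b^2\sqrt\gamma\to0$.

\emph{Step 4: the remaining drift is negligible.}
Order the cells, and let $\cG_{<i}$ be generated by $\cG$ and the instances preceding $i$. Suppose that $Q_ah_a=0$ and $\|h_a\|_\infty\le b'$ for every $a\subseteq[d]$. For $i=(t,l)$, put
\[
\bar h_i=(1-\xi_i)\,\E[h_{A_t}(X_i)\mid\cG_{<i}].
\]
On $\{A_t=a,\ \xi_i=0\}$, changing the entries of $W_i$ outside $a$ changes none of the variables that generate $\cG_{<i}$. Hence $F_a=\1\{A_t=a\}(1-\xi_i)\operatorname{sign}(\bar h_i)$ does not depend on these entries. Apply Lemma~\ref{lem:unread} given the seed, $B$ and $\xi$, which are independent of the array. This gives
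\[
\E\bigl[|\bar h_i|\bigm|B\bigr]=\sum_a\E[F_ah_a(X_i)\mid B]\le2^db'\varepsilon_n .
\]
In particular,
\begin{equation}
\E|\bar h_{tB_t}|\le2^db'\varepsilon_n .
\label{eq:transfer}
\end{equation}

Take $h_a=s-Q_as$, and denote the resulting variables by $\bar r_i$. By \eqref{eq:rectangle}, the variable $B$ can be dropped from the conditioning that defines $\bar r_i$. Thus $\bar r_i$ is determined by $\cH$, the array and $\xi$. Given these, again by \eqref{eq:rectangle}, the variables
\[
\sum_l\delta_{tl}\bar r_{tl}=\bar r_{tB_t}-\sum_l\beta_{tl}\bar r_{tl},\qquad t=1,\ldots,n,
\]
are martingale differences as $B_1,\ldots,B_n$ are revealed. Orthogonality and \eqref{eq:transfer} yield
\begin{equation}
\E\Bigl(\frac1{\sqrt n}\sum_i\delta_i\bar r_i\Bigr)^2\le\frac1n\sum_t\E\,\bar r_{tB_t}^{\,2}\le2^{d+2}b^2\varepsilon_n\to0 .
\label{eq:drift}
\end{equation}

\emph{Step 5: conditional normality.}
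By \eqref{eq:split} and \eqref{eq:drift}, $S-S_0$ differs by $o(1)$ in $L^2$ from
\[
U=\sum_iU_i,\qquad U_i=n^{-1/2}\delta_i\{(1-\xi_i)r_i-\bar r_i\}.
\]
The $U_i$ are martingale differences in the order of the cells, starting from $\cG$. They are bounded by $4b/\sqrt n$, and their conditional variances are
\[
q_i=n^{-1}\delta_i^2\bigl\{(1-\xi_i)\E[r_i^2\mid\cG_{<i}]-\bar r_i^{\,2}\bigr\}.
\]
Since $\sum_l\delta_{tl}^2\le2$, we have $q:=\sum_iq_i\le8b^2$.

We claim that $\E|q-\Delta|\to0$. First,
\[
\E\sum_l\bigl|\delta_{tl}^2-\1\{B_t=l\}\bigr|\le\E\Bigl[2\beta_{tB_t}+\sum_l\beta_{tl}^2\Bigr]=3\,\E\sum_l\beta_{tl}^2 .
\]
Replacing $\delta_{tl}^2$ by $\1\{B_t=l\}$ therefore changes $q$ by $O(\gamma)$ in $L^1$. The terms $\bar r_{tB_t}^{\,2}$ contribute $O(\varepsilon_n)$. By \eqref{eq:transfer} with $h_a=(s-Q_as)^2-\Gamma_a$, the conditional second moments may be replaced by $\Gamma_{A_t}(X_t)$ at cost $O(\varepsilon_n)$. Removing the factors $1-\xi_{tB_t}$ costs $O(\sqrt\gamma)$. This proves the claim.

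Taylor expansion gives $\E[e^{\mathrm iyU_i+y^2q_i/2}\mid\cG_{<i}]=1+O(q_i/\sqrt n)$, with a deterministic constant. Since $q$ is bounded, telescoping yields
\[
\E[e^{\mathrm iyU+y^2q/2}\mid\cG]=1+O(n^{-1/2}).
\]
Replace $q$ by the bounded $\cG$-measurable variable $\Delta$, and $U$ by $S-S_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
Condition~\ref{cond:stable}(b) gives $\sqrt n\,Ps\to0$ and $Ps^2\to\varsigma^2$ in probability. The Lindeberg theorem, applied given $P$, shows that $S$ converges in law to $N(0,\varsigma^2)$. The likelihood ratio of the complete pool under \eqref{eq:tilt} satisfies
\[
\prod_t\Bigl[1-\frac u{\sqrt n}\{s(X_t)-Ps\}\Bigr]=\exp\{-uS-u^2\varsigma^2/2+o_p(1)\}.
\]
Its second moment is at most $e^{u^2b^2}$, so it is uniformly integrable.

The vector $(\phi,S,S_0,\Delta)$ is tight. Pass to a weakly convergent subsequence and keep the same letters for the limit. Then $\E\phi=p_0$ and $p_u=\E[\phi e^{-uS-u^2\varsigma^2/2}]$.

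Multiply the approximation in Lemma~\ref{lem:gaussian} by $\phi e^{\mathrm iyS_0}$ and by $(1-\phi)e^{\mathrm iyS_0}$, and take expectations. It follows that, in the limit, $(\phi,S)$ has the law of $(\phi,S_0+\sqrt\Delta\,G)$ with $G$ independent. By Lemma~\ref{lem:budget}, $\Delta\ge\varsigma^2-v\ge0$. Splitting the Gaussian term, we obtain
\[
(\phi,S)\overset d=\bigl(\phi,\ S'+\sqrt{\varsigma^2-v}\,G'\bigr),
\]
where $G'$ is standard normal and independent of $(\phi,S')$. Comparing characteristic functions gives $S'\sim N(0,v)$. Integrating out $G'$ gives $p_u=\E[\phi e^{-uS'-u^2v/2}]$. The Neyman--Pearson lemma now proves the theorem; if $v=0$, then $p_u=p_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a)}

We first show that a linear number of examples produces Condition~\ref{cond:stable}(a) and (b), whatever the prior.

\begin{lemma}
\label{lem:strata}
For $\varepsilon\in(0,1)$ and an integer $K\ge1$, there is $C_0=C_0(\varepsilon,K,D)$ with the following property. For every $n$ and every prior, one can compute from a sample $\mathcal D$ of at most $C_0n$ examples a map $\sigma:\cZ\to[m]$, with $m\le C_0$, and a strictly positive law $Q$. For further instances $X_1,\ldots,X_{Kn}$, they satisfy
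\begin{equation}
\E\bigl\|\Law(W_1\mid\mathcal D,Z_1,X_2,\ldots,X_{Kn})-Q(\cdot\mid\sigma(Z_1))\bigr\|_1+\sqrt n\,\E\|P^\sigma-Q\|_1\le7\varepsilon .
\label{eq:strata}
\end{equation}
\end{lemma}

\begin{proof}
Let $q_1,\ldots,q_m$ be an $\varepsilon$-net, in $\ell_1$, of the laws on $\cW^d$. Put $k'=\lceil9mDn/\varepsilon^2\rceil$ and $N=k'+Kn$. For a test instance $(Z,W)$, let $p_j$ be the conditional law of $W$ given $Z$ and the first $j$ other instances. This is a martingale with $\|p_j\|_2\le1$. By orthogonality, some multiple $k_0\le ND/\varepsilon^2$ of $N$ satisfies $\E\|p_{k_0+N}-p_{k_0}\|_2^2\le\varepsilon^2/D$.

Let $\sigma(z)$ index a net point nearest to the value of $p_{k_0}$ at $Z=z$, with an arbitrary choice when that value is undefined. Then
\begin{equation}
\E\|p_j-q_{\sigma(Z)}\|_1\le2\varepsilon,\qquad k_0\le j\le k_0+N .
\label{eq:net}
\end{equation}
Let $\mathcal D$ consist of the first $k_0+k'$ instances. Let $Q$ be the empirical law of $(\sigma(Z),W)$ on the last $k'$ of them, after adding one count to each of the $mD$ cells. Then
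\[
\E\|P^\sigma-Q\|_1\le\sqrt{mD/k'}+2mD/k'\le\varepsilon/\sqrt n .
\]

Put $Q'=\E[P^\sigma\mid\mathcal D]$. Jensen's inequality gives $\E\|Q'-Q\|_1\le\varepsilon$, and therefore
\[
\E\|Q'(\cdot\mid\sigma(Z))-Q(\cdot\mid\sigma(Z))\|_1\le2\,\E\|Q'-Q\|_1\le2\varepsilon .
\]
The law $Q'(\cdot\mid\sigma(Z))$ is the conditional mean of $p_{k_0+k'}$ given $\mathcal D$ and $\sigma(Z)$. Hence \eqref{eq:net} also gives $\E\|Q'(\cdot\mid\sigma(Z))-q_{\sigma(Z)}\|_1\le2\varepsilon$. Combine these bounds with \eqref{eq:net} at $j=k_0+N-1$.
\end{proof}

Fix $\theta\in(0,\rho)$ with $\zeta_\alpha\theta\rho^{-3/2}\le\eta$, and put $b=D\theta^{-D}$. Call $\E_P\Psi\{V(P,\widehat R)\}-r_P(L)$ the \emph{excess} of a learner at $P$.

\emph{Step 1: a statement for priors.}
We claim that some $C$ has the following property. For every $n\ge C$, every $\cZ$, $g$, $\ell$ and costs, every valid procedure, and every finitely supported prior, some deterministic learner has average excess at most $\eta$. This learner uses at most $Cn$ examples, at most $C$ strata, and scores bounded by $b+1$.

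Suppose not. Choose a counterexample for each $C$, and pass to a subsequence on which $n$ increases. Choose $\varepsilon\to0$ and $K\to\infty$ so slowly that $C_0(\varepsilon,K,D)\le C$. Consider the learner that computes $(\sigma,Q)$ by Lemma~\ref{lem:strata} and returns the rule of Proposition~\ref{prop:design}. Its average excess equals $\E f(\mathcal D)$, where
\[
f(\mathcal D)=\int\bigl[\Psi\{V(P,\widehat R)\}-r_P(L)\bigr]\,d\nu(P)
\]
and $\nu$ is the posterior given $\mathcal D$. Thus $\E f(\mathcal D)>\eta$.

The function $f$ is bounded above by a constant. By Markov's inequality, the conditional version of the left side of \eqref{eq:strata}, given $\mathcal D$, is at most $\sqrt\varepsilon$ with probability tending to one. For large $n$, we can therefore fix a value of $\mathcal D$ that satisfies this bound and has $f(\mathcal D)>3\eta/4$. Let $s$ and $v_n$ be given by Proposition~\ref{prop:design}. Along a further subsequence, $\nu$, $\sigma$, $Q$ and $s$ satisfy Condition~\ref{cond:stable}.

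Suppose that $v>0$. Fix $x>0$ and $u>x/v$, and let $\phi=\1\{L>Qg-x/\sqrt n\}$. Since $Q(gs)=v_n$,
\[
\sqrt n\,\{\mu(P_u)-Qg\}=\sqrt n\,\{\mu(P)-Qg\}-u\operatorname{Cov}_P(g,s)\to-uv<-x
\]
in $\nu$-probability. Validity under each $P_u$ gives $\limsup\E_u\phi\le\alpha$. Apply Theorem~\ref{thm:compare} along convergent subsequences and let $u\downarrow x/v$. This yields $\limsup\E_0\phi\le\Phi(x/\sqrt v-z_\alpha)$. Because $\sqrt n\,\{\mu(P)-Qg\}\to0$ in probability, it follows that
\[
\liminf\Pp_0\bigl(\sqrt n\,\{\mu(P)-L\}>x\bigr)\ge\Pp\bigl(\sqrt v\,(z_\alpha+G)>x\bigr),\qquad x>0 .
\]
This inequality is trivial if $v=0$. Since $0\le\ell'\le1$, dominated convergence gives
\[
\Psi(v)-\int r_P(L)\,d\nu\le\int_0^\infty\Bigl[\Pp\bigl(\sqrt v\,(z_\alpha+G)>x\bigr)-\Pp_0\bigl(\sqrt n\,\{\mu(P)-L\}>x\bigr)\Bigr]_+dx\to0 .
\]

On the other hand, Condition~\ref{cond:stable}(b) and the bound on the scores give $V(P,\widehat R)\le v(1+\theta/\rho)+o_p(1)$. The left side is bounded, and $v\le1/(4\rho)$. Hence
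\[
\int\Psi\{V(P,\widehat R)\}\,d\nu\le\Psi(v)+\zeta_\alpha\sqrt v\,\theta/\rho+o(1)\le\Psi(v)+\eta/2+o(1).
\]
Thus $\limsup f(\mathcal D)\le\eta/2$, a contradiction.

\emph{Step 2: one learner for all distributions.}
We use the following form of the minimax theorem of \citet{fan}. Suppose that a real function on a product of two convex sets is affine in each argument and continuous in the first, and that the first set is compact Hausdorff. Then the minimum over the first argument commutes with the supremum over the second.

A deterministic learner as in Step 1 assigns, to each of countably many samples, a map in $[C]^{\cZ}$ and a bounded itemwise rule on $C$ strata. These learners form a compact metrizable space in the product topology. For fixed $P$, the excess is continuous on this space by dominated convergence. Apply the minimax theorem to probability measures on this space and finitely supported priors. By Step 1, some randomized learner has excess at most $\eta$ at every $P$. \qed

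\subsection{Proof of Theorem~\ref{thm:main}(b)}

\emph{Stabilization.}
Fix a rule $R$, and write $\varsigma_0^2=\Var_P(\psi_T)$, which we may assume finite. Let $e^2=\sum_T\lambda(T\mid\cdot)\psi_T^2$. Clipping the scores at $2^i$ changes their $\lambda$-average by at most $\min\{2^{i+1},e^22^{-i}\}$. The squares of these bounds sum to at most $7e^2$. By Jensen's inequality, the function $h$ in \eqref{eq:stabilize} satisfies
\[
P(g-h)^2\le7(\varsigma_0^2+1)/I\le\theta^2(\varsigma_0^2+1)/2 .
\]
Clipping does not increase the distance to $\mu(P)$, so $P\{h-\mu(P)\}^2\le\varsigma_0^2$. The stabilized score therefore has variance at most
\[
(1-\theta)\varsigma_0^2+2\theta\varsigma_0^2+2P(g-h)^2/\theta\le(1+2\theta)\varsigma_0^2+\theta .
\]
Its cost exceeds that of $R$ by at most $\theta$. The rule that reads everything has effective variance at most $1/(4\rho)$. Thus the better of the two rules in line 3 has effective variance at most $\min\{V(P,R)+O(\theta),1/(4\rho)\}$. Here and below, $O(\cdot)$ depends only on $\rho$ and $\alpha$.

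Both rules have scores bounded in terms of $\theta$. Their variances and costs are therefore estimated consistently in line 3, uniformly over $P$ and the learner.

\emph{Validity.}
Given the first two stages, the $n'\ge\rho n/2-1$ scores, defined without regard to the budget, are bounded and i.i.d.\ with mean $\mu(P)$. Consider any sequence of such score laws whose standard deviations converge to some $\varsigma$. By the Lindeberg theorem, the error probability of line 5 has upper limit at most
\[
\Pp(\varsigma G>z_\alpha\varsigma+\theta)<\alpha .
\]
A subsequence argument shows that the error probability is at most $\alpha$ for all such laws once $n$ exceeds a constant depending on $\theta$, $\rho$ and $\alpha$. Returning $L=0$ never causes an error.

\emph{Risk.}
Except with exponentially small probability, both $\widehat\kappa$ and the average cost in line 4 are within $\theta$ of the true cost. The total cost is then at most $2\theta n+n'(\widehat\kappa+2\theta)\le\rho n$. Stopping early thus adds $o(1)$ to the risk.

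Let $\varsigma^2$ now be the score variance of the selected rule. The same subsequence argument, with uniform integrability, bounds the conditional risk of line 5 by
\[
\Psi(n\varsigma^2/n')+\theta\sqrt{n/n'}+o(1),
\]
uniformly. The variable $n\varsigma^2/n'$ is bounded and is at most $V(P,\widehat R)+O(\theta)+o_p(1)$. Hence
\[
r_P(L)\le\E_P\Psi\{V(P,\widehat R)\}+O(\sqrt\theta)+o(1).
\]
Choose $\theta$ small and then $C\ge1/\theta$ large. Both parts of the theorem remain true when $C$ is increased. \qed

\subsection{Proof of Corollary~\ref{cor:curve}}

The two bounds follow by taking suprema and infima in Theorem~\ref{thm:main}. The function $w$ is nonnegative, nonincreasing and at most $\zeta_\alpha/(2\sqrt\rho)$. Put $i=\lceil\log_2C\rceil$. For $j\ge i$ and $n\in[2^j,2^{j+1})$,
\[
w(\lfloor n/C\rfloor)-w(Cn)\le w(2^{j-i})-w(2^{j+i+1}).
\]
The right sides sum over $j$ to at most $(2i+1)\zeta_\alpha/(2\sqrt\rho)$. Hence the right side exceeds $\eta$ for at most $(2i+1)\zeta_\alpha/(2\eta\sqrt\rho)$ values of $j$. Discard these values and those below $i$. For every other $n$, both claims follow because $w(n)$ lies between $w(Cn)$ and $w(\lfloor n/C\rfloor)$. \qed

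\subsection{Proof of Theorem~\ref{thm:sharp}}

Let $M=\lceil2\epsilon n/\rho\rceil$, $N=\rho n$ and $\cZ=[M]\times\{\mathrm{claim},0,1\}$. We call the first coordinate the topic. For $b\in\{0,1\}^M$, the law $P_b$ draws a uniform topic $j$. With probability $1/2$, it returns the claim $Z=(j,\mathrm{claim})$ with $Y=b_j$. Otherwise it returns the reference $Z=(j,b_j)$ with $Y=0$. Let $\mathcal P$ consist of these laws.

\emph{The learning curve.}
Consider a rule with audit probability $\pi$ and unaudited score $f$. By the Cauchy--Schwarz inequality,
\[
\sqrt{\rho V(P,R)}\ge\bigl\{P\pi\cdot P[\pi(\psi_{T_*}-\mu)^2]\bigr\}^{1/2}\ge P|Y-(1-\pi)f-\pi\mu|\ge P|Y-\tilde f|-|\mu-1/4|,
\]
where $\tilde f=(1-\pi)f+\pi/4$. Draw $b$ uniformly. A sample of size at most $M/2$ misses at least half of the topics, and their bits remain uniform. Thus $\E P_b|Y-\tilde f|\ge1/8$ for every learner. Also $\E|\mu(P_b)-1/4|\le1/(4\sqrt M)$. This proves the bound on $w$ when $M\ge100$.

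\emph{A quadratic lower bound on the mean.}
The procedure uses a second-order estimator \citep{hoif} whose bias is controlled by collision counts \citep{gr}. For an arbitrary law $P$ on $\cZ\times\{0,1\}$, put
\[
x_j=2M\,P\{Z=(j,\mathrm{claim})\},\qquad y_j=2M\,P\{Z=(j,1)\}.
\]
Let $m_j=\E_P[Y\mid Z=(j,\mathrm{claim})]$, with $m_j=0$ if $x_j=0$, and let $e_j=x_j(1-m_j)$. Operations on vectors are coordinatewise, and $\langle\cdot\rangle$ denotes the average over topics. Define
\[
F=\langle y(1+x-y)-(x-1)^2-3ye\rangle,\qquad\Lambda=\langle xm\rangle-F .
\]
Then $2\mu(P)\ge F+\Lambda$. Checking $m_j=0$ and $m_j=1$ verifies the identity
\[
\Lambda=\Bigl\langle m\Bigl(1+\frac{x-1}2-y\Bigr)^2+(1-m)\Bigl(y+\frac{x-1}2\Bigr)^2+\frac34(x-1)^2+ye\Bigr\rangle .
\]
On $\mathcal P$, we have $\Lambda=0$ and $F=2\mu$.

Let $h=|x-1|+(y-1)_+$. If $a$ is either of the first two squared expressions, then $h\le|a|+\frac32|x-1|$, and so $h^2\le4\{a^2+\frac34(x-1)^2\}$. Hence $\langle h^2\rangle\le4\Lambda$ and $\max_jh_j\le2\sqrt{M\Lambda}$. Writing $\lesssim$ for inequality up to an absolute constant, we obtain
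\begin{equation}
x,y,e\le1+h,\quad\langle(1+h)^2\rangle\lesssim1+\Lambda,\quad\langle(1+h)^3\rangle\lesssim1+\sqrt M\Lambda^{3/2},\quad\langle ye\rangle\le\Lambda .
\label{eq:moments}
\end{equation}

\emph{The procedure.}
Let $\hat x_1,\hat y_1$ be the empirical versions of $x,y$ on the first $n_1=\lfloor n/2\rfloor$ instances, and let $\hat x_2,\hat y_2$ be those on the next $n_1$. Let $\hat e$ be the empirical version of $e$ on the first $n_2=\lfloor\epsilon n\rfloor$ instances of the second block. Then
\[
\widehat F=\langle\hat y_1(1+\hat x_2-\hat y_2)-(\hat x_1-1)(\hat x_2-1)-3\hat y_1\hat e\rangle
\]
is unbiased for $F$. Computing it requires labels only for those claims, among the $n_2$ instances, whose topic has $\hat y_{1j}>0$. If these audits would exceed the budget, report $0$. Otherwise report $L=\clip_{[0,1]}\{(\widehat F-t)/2\}$, where $t=\eta/\sqrt N$.

Let $\hat p,\hat q$ be two of these empirical vectors from different blocks, with means $p,q$ and sample sizes $k,k'$. For constants $p_0,q_0$, the Hoeffding decomposition gives
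\[
\Var\langle(\hat p-p_0)(\hat q-q_0)\rangle\le\frac{2\langle p(q-q_0)^2\rangle}{k}+\frac{2\langle q(p-p_0)^2\rangle}{k'}+\frac{4M\langle pq\rangle}{kk'} .
\]
Apply this to the terms of $\widehat F$. By \eqref{eq:moments} and $\rho\le\epsilon^2$,
\[
\Var\widehat F\lesssim\frac{1+\sqrt M\Lambda^{3/2}}{n_2}+\frac{M(1+\Lambda)}{n_1^2}+\frac{M\Lambda}{n_1n_2}
\lesssim\frac\epsilon N+\frac\Lambda N+\frac{\Lambda^{3/2}}{\sqrt{\epsilon N}} .
\]
The event $L>\mu(P)$ implies $\widehat F-F>t+\Lambda$. Now $(t+\Lambda)^2$ is at least each of $t^2$, $t\Lambda$ and $t^{1/2}\Lambda^{3/2}$. Chebyshev's inequality therefore gives, for every $P$,
\[
\Pp_P\{L>\mu(P)\}\lesssim\frac\epsilon{\eta^2}+\frac1{\eta\sqrt N}+\frac1{\sqrt{\epsilon\eta}\,N^{1/4}} .
\]
The error probability is thus at most $\alpha$ if $\epsilon$ is small and then $n$ is large.

Under $P_b$, the number of audits requested, given the first block, is binomial with mean at most $n_1n_2/(2M)\le N/8$. It exceeds $N$ with probability $O(1/N)$. Since $\Lambda=0$,
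\[
\sqrt N\,\E_{P_b}(\mu-L)_+\le\eta/2+O(\sqrt\epsilon)+O(N^{-1/2})\le\eta
\]
for small $\epsilon$ and large $n$. Hence $r(n)\le\eta/\sqrt\rho$. \qed

\end{document}
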